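# The Memory Cost of a Newton Step: Lower Bounds for Quadratics with Exact Hessian-Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a $d\times d$ Hessian has $m$ distinct eigenvalues, the conjugate gradient method finds the Newton step with $m$ Hessian-vector products and $\mathcal O(d)$ real numbers of storage. We prove that no algorithm keeps both properties once memory is counted in bits, even if its products are exact. For condition number $\kappa\ge d^5$ and $m$ up to order $\sqrt d$, every randomized algorithm that uses $\mathcal O(m)$ products needs $\Omega(md\log\kappa)$ bits. This is the size of an explicit $d\times m$ basis, and it is optimal up to a constant factor. With nearly linear memory and $m\le d^{1/3}$, the number of products rises to $\tilde\Omega(m^2)$. Deterministic algorithms that stay within a constant factor of the termination time of exact conjugate gradients need $\Omega(d^2\log\kappa)$ bits. To our knowledge, these are the first superlinear memory lower bounds for minimizing a single convex quadratic with an exact oracle.

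## 1 Introduction

Each iteration of a Newton-type method minimizes a quadratic model

$$\min_{x\in\mathbb R^d}F(x)\triangleq\tfrac12x^THx-b^Tx,\tag{1}$$

where $H\succ0$ is the Hessian and $-b$ is the current gradient. In large problems, $H$ is available only through products $v\mapsto Hv$. For Eq. (1), such a product is equivalent to a gradient evaluation.

There are two standard ways to exploit spectral structure in $H$. Projected methods, such as NewSamp [2] and the SPAN method of Huang et al. [1], store an orthonormal basis $U$ of a small subspace. The SPAN step is

$$x=U(U^THU)^{-1}U^Tb+\lambda^{-1}(I-UU^T)b.\tag{2}$$

It is the exact Newton step whenever $U$ spans an invariant subspace containing $b$. If that subspace has dimension $m$, the basis occupies $md$ numbers. The conjugate gradient method (CG) [3] reaches the same point after $m$ products and stores only a few vectors.

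However, this advantage of CG assumes exact real arithmetic. Rounding delays its convergence, and the usual remedy is to store the basis after all. Existing analyses of the delay concern particular recurrences or polynomials [15, 16]. They leave open whether some other algorithm could have both the speed and the storage of ideal CG.

Our goal is to answer this question for arbitrary algorithms. Let $T$ be the number of products, $S\ge d\log d$ the number of bits kept between products, and $\kappa\ge d^5$ a bound on the condition number. Our contributions are the following.

- For Hessians with at most $m\le\sqrt d$ distinct eigenvalues, we prove that every randomized algorithm has
$$T=\Omega\big(\min\{d/m,\ m+m^2d\log\kappa/S\}\big).$$
The products are exact, computation is unrestricted, and the task is only to halve the initial optimality gap.
- For problems on which exact CG terminates in $m\le d/2$ steps, we prove the same bound for deterministic algorithms with $d/m$ replaced by $d$. This gives a quadratic memory lower bound.
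- We show that $3m$ products and $\mathcal O(md\log\kappa)$ bits suffice. In the ranges of Corollary 4.4, this determines the memory needed for optimal query complexity up to a constant factor.

## 2 Related Work

Earlier results either bound memory with a different oracle or study products without bounding memory.

**Memory-Query Trade-offs.** Woodworth and Srebro [4] asked how much memory optimal convex optimization requires. Marsden et al. [5] showed that $d^{1.25-\delta}$ bits force $\tilde\Omega(d^{1+4\delta/3})$ queries. Later work reached nearly quadratic memory for deterministic [6] and randomized [7] algorithms, and the trade-offs have since been strengthened [8, 9]. These results concern nonsmooth objectives or feasibility problems, where the oracle can withhold information until a suitable point is queried. A linear oracle cannot do this, because any query can be written as a sum of others. Memory bounds for streaming regression [10] concern random samples that the algorithm cannot choose. Our bounds apply to one fixed quadratic with adaptively chosen queries.

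**Matrix-Vector Lower Bounds.** The complexity of Eq. (1) with unlimited memory is studied in [11, 12, 13, 14]. We borrow two ideas from this literature. Chewi et al. [13] used rotation invariance to reduce adaptive algorithms to block Krylov methods. Nemirovsky [11] completes a hard matrix after seeing the queries of a deterministic algorithm. Our reduction adds a determinant that records how many bits the algorithm retains.

**Finite-Precision Krylov Methods.** Greenbaum [15] showed that rounded CG behaves like exact CG on a matrix whose eigenvalues are spread over tiny intervals. Musco, Musco and Sidford [16] found spectra with few distinct eigenvalues for which every polynomial that is small on these intervals has high degree. This is the closest earlier result, and its authors point out that it is not a general lower bound on algorithms. Related questions about bit complexity are collected in [17]. In our model the oracle makes no rounding errors, so the eigenvalues cannot be perturbed and a different argument is needed.

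## 3 The Proposed Construction

This section fixes the model and describes the three components of the lower bound, followed by a matching algorithm. Table 1 lists the main symbols. Logarithms are natural, and $c,C$ denote positive absolute constants.

| Symbols | Description |
|---|---|
| $T\ge1$, $S$ | Number of products and bits of memory |
| $N$ | $T+2$ |
| $\theta_j$ | $(2j-1)\pi/(4n)$ for $j=1,\dots,n$ |
| $\alpha_j$, $\beta_j$ | $\tan^2\theta_j$ and $\sin^2\theta_j$ |
| $\sigma_j(A)$ | The $j$-th largest singular value of $A$ |
| $\Pi_E$ | The orthogonal projector onto a subspace $E$ |
| $\lVert p\rVert_1$ | The sum of the absolute values of the coefficients of a polynomial $p$ |

*Table 1: Notation.*

**Definition 1.** A *$(T,S)$-algorithm* has states $s_t\in\{0,1\}^S$, with $s_0$ fixed. In round $t=1,\dots,T$ it queries $w_t=\phi_t(s_{t-1})\in\mathbb R^d$, receives $Hw_t$ exactly, and sets $s_t=\psi_t(s_{t-1},Hw_t)$. It returns $\hat x=\phi_{T+1}(s_T)$.

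The maps $\phi_t,\psi_t$ are arbitrary measurable functions. They may depend on $b$ and, for a randomized algorithm, on a seed that is not charged to memory. With $F^*=\min F$, the algorithm *succeeds* if

$$F(\hat x)-F^*\le\tfrac12\,(F(0)-F^*).\tag{3}$$

It *solves* a class if it succeeds on every member with probability at least $1/2$.

This is the model of [4, 5] applied to Eq. (1). The construction addresses three questions.

1. How does a limit on memory constrain queries that may be arbitrary real vectors?
2. How can that constraint be carried through an adaptive computation?
3. Which spectrum makes it incompatible with fast convergence?

### 3.1 Lazy Random Rotation

Fix the seed and take $b=e_1$. Apply Gram–Schmidt to $b,w_1,\dots,w_T,\hat x$ as these vectors appear. When one is dependent, use a fixed rule to choose a new orthogonal unit vector instead. This gives an orthonormal matrix $V=[v_1,\dots,v_N]$ with

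$$v_1=b,\qquad\hat x=Va\quad\text{for some }a\in\mathbb R^N.$$

Querying the $v_t$ answers all the original queries by linearity. Since $V$ is a function of $(s_1,\dots,s_T)$, it belongs to a fixed family of at most $2^{TS}$ matrices. This is our only use of the memory bound.

Let $\Lambda$ be a $D\times D$ diagonal matrix, with $D\ge d\ge4N$. Algorithm 1 answers the queries while building an isometry $Q$ from a subspace $E\subseteq\mathbb R^d$ into $\mathbb R^D$.

> **Algorithm 1: The Lazy Oracle**
>
> Draw independent $\gamma_t\sim\mathcal N(0,I_D)$ and $\xi_t\sim\mathcal N(0,I_d)$. Start with $E=\{0\}$. For $t=1,\dots,N$:
>
> 1. Receive $v_t$. Set $\eta_t=\lVert\Pi_{E^\perp}v_t\rVert$ and $\rho_t=\lVert\Pi_{(QE)^\perp}\gamma_t\rVert$.
> 2. If $\eta_t>0$, extend $E$ and $Q$ by mapping $\Pi_{E^\perp}v_t/\eta_t$ to $\Pi_{(QE)^\perp}\gamma_t/\rho_t$.
> 3. Set $u_t=Qv_t$. If $\Lambda u_t\notin QE$, extend $E$ and $Q$ again, mapping the unit vector along $\Pi_{E^\perp}\xi_t$ to the unit vector along $\Pi_{(QE)^\perp}\Lambda u_t$.
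> 4. Answer $Q^{-1}\Lambda u_t$.

The procedure is well defined almost surely. After round $t$,

$$E\subseteq\operatorname{span}\{v_s,\xi_s:s\le t\},\qquad QE=\operatorname{span}\{u_s,\Lambda u_s:s\le t\}.\tag{4}$$

An ideal Krylov method has $\eta_t=0$ for $t\ge2$. A method with finite memory cannot follow random directions exactly, and Lemma A.3 shows that $\sum_t\log(1/\eta_t)=\mathcal O(TS/d+N\log d)$.

### 3.2 From Queries to a Linear Pencil

Suppose all $\eta_t$ are positive. By Step 2 and Eq. (4), the vector $\gamma_t-(\rho_t/\eta_t)u_t$ is a combination of $u_s$ and $\Lambda u_s$ with $s<t$. Writing $\Gamma=[\gamma_1,\dots,\gamma_N]$ and $U=[u_1,\dots,u_N]$, we obtain

$$\Gamma=UP_0+\Lambda UP_1,\tag{5}$$

where $P_0$ is upper triangular with diagonal $\rho_t/\eta_t$, and $P_1$ is strictly upper triangular. The pencil $P(z)=P_0+zP_1$ therefore has constant determinant:

$$\det P(z)=\prod_{t=1}^N\frac{\rho_t}{\eta_t}\triangleq\Delta.\tag{6}$$

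Consequently $P(z)^{-1}$ is a polynomial matrix. It expresses each $u_t$ through polynomials in $\Lambda$ applied to Gaussian vectors, while $\Delta$ is controlled by the memory.

### 3.3 A Two-Scale Spectrum

For integers $n,k$ and a number $L\ge100$, let $\Lambda$ consist of $2n$ scalar blocks of size $k$, so that $D=2nk$. The block values are

$$\alpha_1,\dots,\alpha_n,\qquad\beta_1/L,\dots,\beta_n/L.\tag{7}$$

They lie in $[1/(4n^2L),\,2n^2]$.

The two groups play different roles. Success on the second group requires a residual polynomial with coefficients of size $L^{\Omega(n)}$. On the first group, Eq. (5) forces $P(z)^{-1}$ to be small. Lemma 4.1 shows that a pencil can do both only if $\log\Delta$ has order at least $n^2\log L$, up to lower-order terms.

### 3.4 Details of the Matching Algorithm

The upper bound is the classical method of moments, run in long arithmetic. We include it to show that the lower bound is sharp. Below, $\operatorname{rd}$ is fixed-point rounding with Euclidean error at most $\delta$.

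> **Algorithm 2: Two-Pass Newton Step**
>
> Set $R=(1+\kappa)^m$, $\delta=\epsilon^2/(50mR^2)$ and $y_0=b$.
>
> 1. Generate $y_{j+1}=\operatorname{rd}(Hy_j)$, keeping only the latest vector. Store $\mu_j=\operatorname{rd}(b^Ty_j)$ for $0\le j<2m$.
> 2. Let $a$ minimize $\hat F(a)=\frac12\sum_{i,j=0}^{m-1}a_ia_j\mu_{i+j+1}-\sum_{j=0}^{m-1}a_j\mu_j$ over $\lVert a\rVert_1\le R$.
> 3. Regenerate $y_0,\dots,y_{m-1}$. Starting from $\hat x=0$, accumulate $\hat x\leftarrow\operatorname{rd}(\hat x+a_jy_j)$, and return $\hat x$.

| Algorithm | Products | Memory |
|---|---|---|
| CG in exact arithmetic | $m$ | $\mathcal O(d)$ real numbers |
| Chebyshev iteration | $\mathcal O(\sqrt\kappa)$ | $\mathcal O(d\log\kappa)$ bits |
| Algorithm 2 | $3m$ | $\mathcal O(md\log\kappa)$ bits |
| Any algorithm with $T\le cd/m$ (ours) | $\Omega(m+m^2d\log\kappa/S)$ | $S\ge d\log d$ bits |

*Table 2: Costs for $m\le\sqrt d$ distinct eigenvalues, $\kappa\ge d^5$ and constant accuracy.*

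## 4 Theoretical Results

We state the assumptions first, then the inequality for pencils, and then the bounds on memory. All proofs are in the appendices.

**Assumption 1** (Conditioning). $\kappa^{-1}I\preceq H\preceq I$ and $\lVert b\rVert=1$.

**Assumption 2** (Few Distinct Eigenvalues). $H$ has at most $m$ distinct eigenvalues.

**Assumption 3** (Small Invariant Subspace). $b$ lies in an invariant subspace of $H$ of dimension at most $m$.

Let $\mathcal E_m$ be the class of problems satisfying Assumptions 1 and 2. Let $\mathcal K_m$ be the class satisfying Assumptions 1 and 3. Then $\mathcal E_m\subseteq\mathcal K_m$, and Assumption 3 holds exactly when CG terminates within $m$ steps.

**Lemma 4.1.** *Let $P(z)=P_0+zP_1$ be a real $N\times N$ pencil with constant nonzero determinant. Suppose $\sigma_N(P(\alpha_j))\ge\sqrt N$ for $j=1,\dots,n$. For any real unit vectors $e,e'$, the polynomial $p(z)=e^TP(z)^{-1}e'$ satisfies*

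$$\log\lVert p\rVert_1\le\frac12+\frac1n\Big(N\log(648n^3)+\sum_{j=1}^N\log\big(1+\sigma_j(P_1)\big)\Big).$$

The degree of $p$ may be far larger than $n$, so its values at the $n$ nodes alone give no control of its coefficients. The factor $1/n$ is essential. It says that the pencil pays separately for each node at which a large polynomial is made small.

**Theorem 4.2.** *There are absolute constants $c,m_0>0$ with the following property. Let $m\ge m_0$, $\kappa\ge100m^4$ and $S\ge d\log d$, and put*

$$T_0=m+\frac{m^2d\,\log(\kappa/m^4)}{S}.$$

*(a) If $m\le\sqrt d$, every randomized $(T,S)$-algorithm that solves $\mathcal E_m$ has $T\ge c\min\{T_0,\,d/m\}$.*

*(b) If $m\le d/2$, every deterministic $(T,S)$-algorithm that solves $\mathcal K_m$ has $T\ge c\min\{T_0,\,d\}$.*

**Proposition 4.3.** *Let $m\le d$ and $0<\epsilon<1$. On $\mathcal K_m$, Algorithm 2 returns $\hat x$ with $F(\hat x)-F^*\le\epsilon^2(F(0)-F^*)$. It uses at most $3m$ products and $\mathcal O\big(md\log(1+\kappa)+d\log(d/\epsilon)\big)$ bits.*

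**Corollary 4.4.** *There is an absolute constant $C$ such that the following holds for integers $K\ge3$, $m\ge CK$ and $\kappa\ge d^5$. The least memory $S^*$ with which $Km$ products suffice satisfies*

$$\frac{md\log\kappa}{CK}\le S^*\le C\,md\log\kappa$$

*in each of these settings:*

- *randomized algorithms on $\mathcal E_m$, with $m\le\sqrt{d/(CK)}$;*
- *deterministic algorithms on $\mathcal K_m$, with $m\le d/(CK)$.*

At the upper ends of these ranges, the required memory is $\Theta(d^{3/2}\log\kappa)$ and $\Theta(d^2\log\kappa)$ for fixed $K$. The basis in Eq. (2) can thus be traded for longer numbers, as Algorithm 2 does, but the total number of bits cannot be reduced by more than a constant factor.

Saving a polynomial factor in memory costs a polynomial factor in products. Take $\kappa=d^5$ and a small fixed $\delta>0$.

- For $m\approx d^{1/2-\delta}$, a randomized algorithm with $d^{3/2-3\delta}$ bits needs $\Omega(d^{1/2+\delta})$ products.
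- For $m\approx d^{1-\delta}$, a deterministic algorithm with $d^{2-2\delta}$ bits needs $\Omega(d)$ products, the cost of reading the whole Hessian.

The theorem is also nearly sharp at the other end of the memory scale. For $\kappa=100m^4$, $d\ge m^3$ and $S=\mathcal O(d\log d)$, it gives $T=\Omega(\sqrt\kappa/\log d)$. Chebyshev iteration is then nearly optimal, although exact CG needs only $\mathcal O(\kappa^{1/4})$ products.

**Remark.** The proof covers a more generous model. The algorithm may remember all answers exactly, provided that it emits $S$ bits per round and its queries and output depend only on the emitted bits. In that model, for $\kappa\ge d^5$, the bound $T_0$ is attained for every $S$. One runs Algorithm 2 and cuts each of its $\mathcal O(m)$ vectors into $S$-bit messages.

## 5 Conclusion and future work

Projected Newton methods store a basis, while ideal CG appears to avoid that cost. We have shown that, on the problems that make CG terminate early, any algorithm with a comparable number of products needs as many bits as the basis occupies. This holds with exact products and unrestricted computation, in the ranges of Corollary 4.4.

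Several questions remain open. The randomized bound reaches memory of order $d^{3/2}$, and we have proved the quadratic bound only for deterministic algorithms. For intermediate $S$, we do not know whether $T_0$ is attainable under Definition 1. Our instances have real entries and exact multiplicities or exact invariant subspaces, so the results do not cover classes defined only by a bulk with outliers. Finally, we prove no bound larger than $d$ products.

## A Some Important Lemmas

**Lemma A.1** (Gaussian Singular Values [18]). *Let $k\ge N$ and $t\ge0$. With probability at least $1-2e^{-t^2/2}$, every singular value of a $k\times N$ standard Gaussian matrix is within $\sqrt N+t$ of $\sqrt k$.*

**Lemma A.2** (Rotfel'd's Inequality [19, Chapter IV]). *For square matrices $X,Y$ of the same size,*

$$\prod_j\big(1+\sigma_j(X+Y)\big)\le\prod_j\big(1+\sigma_j(X)\big)\prod_j\big(1+\sigma_j(Y)\big).$$

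**Lemma A.3** (Finite Families of Queries). *Let $d\ge\max\{64,4N\}$. Let $\mathcal V$ be a fixed family of at most $2^B$ matrices in $\mathbb R^{d\times N}$ with orthonormal columns, and let $\Xi=[\xi_1,\dots,\xi_N]$ be standard Gaussian. With probability at least $0.99$, every $V\in\mathcal V$ satisfies*

$$-\sum_{t=1}^N\log\operatorname{dist}\big(v_t,\operatorname{span}\{v_1,\dots,v_{t-1},\xi_1,\dots,\xi_N\}\big)\le\frac{4(B+7)}d+N\log(2\sqrt d).$$

*Proof.* Write $\operatorname{vol}(X)=\det(X^TX)^{1/2}$. The product of the distances is $\operatorname{vol}([V,\Xi])/\operatorname{vol}(\Xi)$.

For fixed $V$, Gram–Schmidt expresses $\operatorname{vol}([V,\Xi])$ as a product of $N$ independent $\chi$ variables, each with $\nu\ge d/2$ degrees of freedom. Each satisfies

$$\mathbb E\,\chi_\nu^{-d/4}=2^{-d/8}\,\frac{\Gamma(\nu/2-d/8)}{\Gamma(\nu/2)}\le1,$$

because the gamma function increases on $[2,\infty)$. By Markov's inequality,

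$$\mathbb P\big[\operatorname{vol}([V,\Xi])\le e^{-4(B+7)/d}\big]\le e^{-B-7}.$$

A union bound over $\mathcal V$ gives failure probability at most $e^{-7}$. By Lemma A.1, $\operatorname{vol}(\Xi)\le(2\sqrt d)^N$ except with probability $2e^{-d/8}$. ∎

The next lemma uses a variant of the logarithmic Mahler measure. For a nonzero polynomial $p$, define

$$\mathcal I(p)=\frac2\pi\int_0^{\pi/2}\log|p(\tan^2\theta)|\,d\theta.$$

**Lemma A.4** (Logarithmic Quadrature). *We have $\log\lVert p\rVert_1\le\mathcal I(p)$. If $p$ has no real roots, then, summing over its roots $\zeta$ with multiplicity,*

$$\mathcal I(p)\le\frac1n\sum_{j=1}^n\log|p(\alpha_j)|+\frac1n\sum_\zeta\Big[\log(648n^3)+\log\Big(1+\frac1{|\operatorname{Im}\zeta|}\Big)\Big].$$

*Proof.* The functional $\mathcal I$ is additive over products, and $\lVert\cdot\rVert_1$ is submultiplicative. Both claims are equalities for constants. It therefore suffices to treat $p(z)=z-\zeta$. Write $\zeta=-y^2$ with $\operatorname{Re}y\ge0$.

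The Poisson formula for the upper half-plane gives

$$\mathcal I(p)=\frac1\pi\int_{\mathbb R}\frac{\log|t^2+y^2|}{1+t^2}\,dt=\log|1+y|^2.$$

Since $|1+y|^2\ge1+|\zeta|=\lVert p\rVert_1$, the first claim follows.

For the second claim, we use the identity

$$\prod_{j=1}^n(\alpha_j+y^2)=\tfrac12\big[(1+y)^{2n}+(1-y)^{2n}\big].$$

It holds because both sides are monic of degree $2n$ and vanish at $y=\pm\mathrm i\tan\theta_j$. With $w=(1-y)/(1+y)$, it yields

$$\mathcal I(p)-\frac1n\sum_j\log|p(\alpha_j)|=\frac1n\log\frac2{|1+w^{2n}|}.\tag{8}$$

If $|y|\ge8n$, then $|\arg(1\pm1/y)|\le\pi/(16n)$. Hence $|\arg w^{2n}|\le\pi/4$ and $|1+w^{2n}|\ge1$.

If $|y|<8n$, then $|1+y|\le9n$ and $|\operatorname{Im}\zeta|\le16n\operatorname{Re}y$. Since $|w|<1$,

$$|1+w^{2n}|\ge1-|w|^2=\frac{4\operatorname{Re}y}{|1+y|^2}\ge\frac{|\operatorname{Im}\zeta|}{324n^3}.$$

Substituting either bound into Eq. (8) completes the proof. ∎

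**Lemma A.5** (Roots Near the Real Axis). *Let $B_0,B_1$ be Hermitian. Let $\zeta_1,\dots,\zeta_r$ be the roots of $\det(B_0+zB_1+\mathrm iI)$ in the open upper half-plane, with multiplicity. Then*

$$\sum_{j=1}^r\log\Big(1+\frac1{\operatorname{Im}\zeta_j}\Big)\le\sum_\mu\log(1+\mu),$$

*where $\mu$ ranges over the positive eigenvalues of $-B_1$.*

*Proof.* The matrix $B_0+\mathrm iI$ is invertible. The roots are therefore the reciprocals of the nonzero eigenvalues of $-(B_0+\mathrm iI)^{-1}B_1$. Let $Y$ be an orthonormal basis of the invariant subspace belonging to $1/\zeta_1,\dots,1/\zeta_r$. Then

$$(B_0+\mathrm iI)Y=-B_1YJ$$

for an $r\times r$ matrix $J$ with eigenvalues $\zeta_j$.

Put $M=-Y^*B_1Y$. We have $MJ=Y^*B_0Y+\mathrm iI$, so

$$MJ-J^*M=2\mathrm iI.\tag{9}$$

This is the Lyapunov equation $M(\mathrm iJ)+(\mathrm iJ)^*M=-2I$. All eigenvalues of $\mathrm iJ$ have negative real part, and hence

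$$M=2\int_0^\infty(e^{\mathrm itJ})^*e^{\mathrm itJ}\,dt\succ0.$$

Let $J'=M^{1/2}JM^{-1/2}$. By Eq. (9), $(J'-J'^*)/(2\mathrm i)=M^{-1}$. In an orthonormal Schur basis $f_1,\dots,f_r$ of $J'$, this gives $\operatorname{Im}\zeta_j=f_j^*M^{-1}f_j$. The function $s\mapsto\log(1+1/s)$ is convex on $(0,\infty)$, so Jensen's inequality implies

$$\sum_j\log\Big(1+\frac1{\operatorname{Im}\zeta_j}\Big)\le\sum_jf_j^*\log(I+M)f_j=\log\det(I+M).$$

Finally, $M$ is a positive definite compression of $-B_1$. The claim follows from Cauchy interlacing. ∎

**Lemma A.6** (Low-Degree Residuals). *We have $\sum_{j=1}^n1/\beta_j=2n^2$. If $1\le h\le n$ and $r$ is a real polynomial of degree at most $h$ with $r(0)=1$, then*

$$\sum_{j=1}^n\frac{r(\beta_j)^2}{2n^2\beta_j}\ge1-\frac hn.$$

*Proof.* The $\beta_j$ are the roots of $T_n(1-2z)$, where $T_n$ is the Chebyshev polynomial. The logarithmic derivative at zero gives $\sum_j1/\beta_j=2T_n'(1)=2n^2$.

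The polynomial $(1-r(z)^2)/z$ has degree at most $2h-1$. The $n$-point and $h$-point Gauss–Chebyshev rules therefore both integrate it exactly. Writing $\beta'_j$ for the nodes of the latter,

$$\frac1n\sum_{j=1}^n\frac{1-r(\beta_j)^2}{\beta_j}=\frac1h\sum_{j=1}^h\frac{1-r(\beta'_j)^2}{\beta'_j}\le\frac1h\cdot2h^2.$$

Dividing by $2n$ proves the claim. ∎

## B Proofs in Section 4

### B.1 Proof of Lemma 4.1

*Proof.* We may assume $p\ne0$. Define

$$q(z)=\frac{\det\big(I+P(z)^TP(z)\big)}{(\det P(z))^2}.$$

The denominator is constant, so $q$ is a real polynomial of degree at most $2N$. For real $z$,

$$q(z)=\prod_j\big(1+\sigma_j(P(z))^{-2}\big).$$

Thus $q\ge\max\{1,p^2\}$ on the real line, and $q(\alpha_j)\le(1+1/N)^N\le\mathrm e$. In particular, the roots of $q$ form at most $N$ nonreal conjugate pairs.

For $i=0,1$, let $B_i=\begin{bmatrix}0&P_i\\P_i^T&0\end{bmatrix}$. Then

$$\det(B_0+zB_1+\mathrm iI)=(-1)^N\det\big(I+P(z)^TP(z)\big),$$

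and the positive eigenvalues of $-B_1$ are the nonzero singular values of $P_1$. By Lemma A.5 and conjugate symmetry,

$$\sum_{q(\zeta)=0}\log\Big(1+\frac1{|\operatorname{Im}\zeta|}\Big)\le2\sum_j\log\big(1+\sigma_j(P_1)\big).$$

The second part of Lemma A.4 now gives

$$\mathcal I(q)\le1+\frac2n\Big(N\log(648n^3)+\sum_j\log\big(1+\sigma_j(P_1)\big)\Big).$$

The first part gives $\log\lVert p\rVert_1\le\mathcal I(p)\le\frac12\mathcal I(q)$, as required. ∎

### B.2 Proof of Theorem 4.2

Both parts follow from one statement about Algorithm 1 with the spectrum in Eq. (7).

**Lemma B.1.** *Let $n$ exceed a sufficiently large absolute constant. Suppose*

$$L\ge100,\qquad k\ge\max\{400N,n\},\qquad\max\{4N,n\}\le d\le D\le d^2,\qquad S\ge d\log d.$$

*Run a deterministic $(T,S)$-algorithm against Algorithm 1. With probability at least $0.9$, the following implication holds. If*

$$\lVert\Lambda^{-1/2}(u_1-\Lambda Ua)\rVert^2\le\tfrac12\lVert\Lambda^{-1/2}u_1\rVert^2,\tag{10}$$

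*then $T>n/30$ and $TS\ge c\,n^2d\log L$.*

*Proof.* **Step 1: the good event.** For each of the $2n$ blocks of $\Lambda$, with value $\lambda$, let $\Gamma_\lambda$ and $U_\lambda$ be the corresponding $k$ rows of $\Gamma$ and $U$. Lemma A.1 with $t=\sqrt k/20$ shows that

$$0.9\sqrt k\le\sigma_N(\Gamma_\lambda)\le\sigma_1(\Gamma_\lambda)\le1.1\sqrt k\tag{11}$$

for all blocks, except with probability $4ne^{-k/800}\le0.01$.

We also apply Lemma A.3 to the at most $2^{TS}$ possible matrices $V$. By the first inclusion in Eq. (4), each $\eta_t$ is at least the distance in that lemma. So with probability at least $0.99$,

$$\sum_t\log(1/\eta_t)\le4(TS+7)/d+N\log(2\sqrt d).\tag{12}$$

The rest of the proof is deterministic, given Eqs. (11) and (12). In particular all $\eta_t$ are positive, so the pencil of Section 3.2 is defined.

**Step 2: memory bounds the pencil.** Eq. (11) gives $\rho_t\le\lVert\gamma_t\rVert\le1.1\sqrt D\le1.1d$. Also $N\le3T$, so $N\log d\le3TS/d$. Eqs. (6) and (12) then imply

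$$\log\Delta\le CTS/d.$$

The block form of Eq. (5) is

$$\Gamma_\lambda=U_\lambda P(\lambda).\tag{13}$$

Since $U$ has orthonormal columns, $\lVert U_\lambda\rVert\le1$. Hence $\sigma_N(P(\lambda))\ge0.9\sqrt k\ge\sqrt N$ for every block value $\lambda$. All these singular values are at least one, so

$$\prod_j\big(1+\sigma_j(P(\lambda))\big)\le2^N\Delta.$$

Take $\lambda'=\alpha_n$ and $\lambda''=\beta_1/L$. They differ by at least one, and $P_1=(P(\lambda')-P(\lambda''))/(\lambda'-\lambda'')$. By Lemma A.2,

$$\prod_j\big(1+\sigma_j(P_1)\big)\le4^N\Delta^2.$$

Lemma 4.1 now shows that, for all real unit vectors $e,e'$,

$$\log\lVert e^TP(\cdot)^{-1}e'\rVert_1\le\frac12+\frac{CTS}{nd}.\tag{14}$$

**Step 3: success gives a good residual polynomial.** Assume Eq. (10). Then $a\ne0$ and $(Ua)^T\Lambda(Ua)\le2u_1^TUa$. It follows that $\lVert a\rVert\le2/\lambda_{\min}(\Lambda)\le8n^2L$. Define

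$$p(z)=e_1^TP(z)^{-1}a/\lVert a\rVert,\qquad r(z)=1-\rho_1\lVert a\rVert\,z\,p(z).$$

By the adjugate formula, $r$ has degree at most $N$.

We have $u_1=\gamma_1/\rho_1$. By Eq. (13), the $\lambda$-block of $u_1-\Lambda Ua$ is

$$\rho_1^{-1}\Gamma_\lambda\big(e_1-\rho_1\lambda P(\lambda)^{-1}a\big).$$

The first coordinate of the vector in parentheses is $r(\lambda)$. Applying Eq. (11) to both sides of Eq. (10) gives

$$0.81\sum_\lambda\frac{r(\lambda)^2}\lambda\le\frac{1.21}2\sum_\lambda\frac1\lambda\le\frac{1.21}2\cdot2n^2(L+1).$$

Here the sums run over the $2n$ blocks, and we used $\alpha_j\ge\beta_j$. Keeping only the blocks $\lambda=\beta_j/L$ on the left and using $L\ge100$, we get

$$\sum_{j=1}^n\frac{r(\beta_j/L)^2}{2n^2\beta_j}\le0.76.\tag{15}$$

**Step 4: this polynomial has large coefficients.** Let $h=\lfloor n/10\rfloor$. Write $r=r_0+r_1$, where $r_0$ consists of the terms of degree at most $h$. By Lemma A.6, the sum in Eq. (15) is at least $0.9$ when $r$ is replaced by $r_0$. The weights $1/(2n^2\beta_j)$ sum to one, so the triangle inequality gives

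$$\max_{0\le z\le1/L}|r_1(z)|\ge\sqrt{0.9}-\sqrt{0.76}>\frac1{20}.$$

In particular $r_1\ne0$. Thus $N\ge h+1>n/10$, and $T\ge N/3>n/30$.

On the other hand, for $0\le z\le1/L$,

$$|r_1(z)|\le\rho_1\lVert a\rVert\,\lVert p\rVert_1L^{-h-1}\le9n^2d\,\lVert p\rVert_1L^{-h}.$$

Combining the two estimates with Eq. (14) yields

$$h\log L\le\log(180n^2d)+\frac12+\frac{CTS}{nd}.$$

Since $T>n/30$ and $S\ge d\log d$, the first two terms on the right are also $\mathcal O(TS/(nd))$. Therefore $TS\ge c\,n^2d\log L$. ∎

*Proof of Theorem 4.2.* Set $n=\lfloor m/2\rfloor$ and $L=\kappa/m^4$. The matrix $\Lambda/(2n^2)$ has its spectrum in $[1/\kappa,1]$. Multiplying the Hessian by a known scalar changes neither the costs nor Eq. (3), once the output is rescaled. We may therefore work with $\Lambda$ itself.

**For part (a).** Let $k=\lfloor d/(2n)\rfloor$. Since $m\le\sqrt d$, we have $k\ge n$. If $400N>k$, then $T\ge cd/m$ and we are done. So assume $400N\le k$.

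We may replace $d$ by $2nk\ge d/2$. Indeed, an instance in the smaller dimension can be padded with a block $\alpha_1I$ and zeros in $b$. Products with this block are known, and deleting the extra coordinates of the output cannot increase $F$. Hence we may assume $D=d$.

Let $Q$ be a Haar orthogonal matrix, $H=Q^T\Lambda Q$ and $b=e_1$. Every such $H$ has at most $m$ distinct eigenvalues. A product with $H$ consists of one query to $Q$ and one to $Q^{-1}$.

Conditional on earlier adaptive queries that determine $Q$ on a subspace $E$, the restriction $Q:E^\perp\to(QE)^\perp$ remains Haar distributed. A new unit vector is therefore sent, in either direction, to a uniform unit vector in the corresponding complement. These are exactly the transitions in Steps 2 and 3 of Algorithm 1. So the run on $H$ has the same law as the run against Algorithm 1.

For this instance, Eq. (3) is the same as Eq. (10). By averaging, some fixed seed succeeds with probability at least $1/2$ over $Q$. That event meets the event of Lemma B.1. Hence $T>n/30$ and $TS\ge cn^2d\log L$, which together give $T\ge cT_0$.

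**For part (b).** If $400N>d$, then $T\ge cd$ and we are done. Otherwise take $k=d$, so that $D=2nd\le d^2$. Run the algorithm against Algorithm 1, and fix an outcome in the event of Lemma B.1. We construct a $d$-dimensional instance consistent with this run.

Let $W=\operatorname{span}\{\Lambda^ju_1:j\ge0\}$. It is invariant under $\Lambda$ and has dimension at most $2n$. Since

$$\dim(QE+W)\le2N+2n\le d,$$

we can extend $Q$ to an isometry $\mathbb R^d\to\mathbb R^D$ whose range contains $W$. Put $H=Q^T\Lambda Q$. This matrix has three properties.

- Its spectrum lies between the extreme eigenvalues of $\Lambda$.
- The subspace $Q^{-1}W$ is $H$-invariant, contains $b$, and has dimension at most $m$. Moreover $QH^{-1}b=\Lambda^{-1}u_1$.
- It reproduces all the answers, because $Hv_t=Q^T\Lambda u_t=Q^{-1}\Lambda u_t$.

After scaling, $(H,b)$ belongs to $\mathcal K_m$. The algorithm is deterministic, so it makes the same run on this instance and must succeed. By the second property, Eq. (3) again coincides with Eq. (10). Lemma B.1 gives $T\ge cT_0$. ∎

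### B.3 Proof of Proposition 4.3

*Proof.* Let $\lambda_1,\dots,\lambda_{m'}$, with $m'\le m$, be the eigenvalues of $H$ on an invariant subspace containing $b$. Define $a^*$ by

$$1-z\sum_{j<m}a_j^*z^j=\prod_{i\le m'}(1-z/\lambda_i).$$

Then $x^*=H^{-1}b=\sum_ja_j^*H^jb$ and $\lVert a^*\rVert_1\le R$.

Since $\lVert H\rVert\le1$, we have $\lVert y_j-H^jb\rVert\le j\delta$, and hence $|\mu_j-b^TH^jb|\le2m\delta$. For every $a$ with $\lVert a\rVert_1\le R$, it follows that

$$\Big|\hat F(a)-F\Big(\sum_ja_jH^jb\Big)\Big|\le3m\delta R^2.$$

For the minimizer $a$ of Step 2, the point $\tilde x=\sum_ja_jH^jb$ therefore satisfies $\lVert\tilde x-x^*\rVert_H^2\le12m\delta R^2$, where $\lVert v\rVert_H^2=v^THv$. Step 3 gives $\lVert\hat x-\tilde x\rVert\le2m\delta R$. By the choice of $\delta$,

$$\lVert\hat x-x^*\rVert_H\le\epsilon\le\epsilon\lVert x^*\rVert_H,$$

which is the claimed accuracy.

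The two passes use at most $3m$ products. The state consists of two vectors and $2m$ scalars, and $a$ is a function of those scalars. Every stored entry has magnitude $\mathcal O(R)$ and lies on a grid of spacing $\Theta(\delta/\sqrt d)$. It therefore needs $\mathcal O(m\log(1+\kappa)+\log(d/\epsilon))$ bits. ∎

### B.4 Proof of Corollary 4.4

*Proof.* The upper bound is Proposition 4.3 with $\epsilon=1/2$.

For the lower bound, apply Theorem 4.2 with $T=Km$ and $S=\max\{S^*,\lceil d\log d\rceil\}$. For large $C$, the stated ranges of $m$ exclude the alternatives $T\ge cd/m$ and $T\ge cd$, respectively. Hence $Km\ge cT_0$. Since $\kappa\ge d^5$ gives $\kappa/m^4\ge\kappa^{1/5}$, we obtain

$$S\ge\frac{c\,md\log\kappa}{5K}.$$

For $m\ge CK$ the right side exceeds $\lceil d\log d\rceil$. Thus $S=S^*$, and the bound follows. ∎
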